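# Secrecy Capacity Regions of Parallel Degraded and Fading Gaussian Two-Receiver Broadcast Channels With One-Sided Receiver Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a broadcast channel with two legitimate receivers and a passive eavesdropper, in which receiver 1 knows part of the message of receiver 2. The channel consists of parallel subchannels, each degraded in its own order. For every amount of side information, we determine the individual and the joint secrecy capacity regions under weak secrecy and randomized encoding. When receiver 1 knows the whole other message, the result also covers arbitrary pairs of legitimate channels with an eavesdropper that is degraded with respect to both. We prove that Gaussian inputs are optimal for parallel Gaussian channels, and for scalar i.i.d. fading channels whose gains are known at all terminals. For parallel Gaussian channels with positive gains and fixed subchannel powers, side information enlarges the individual secrecy region exactly when receiver 2 is strictly the strongest of the three listeners on some subchannel.

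**Index Terms.** Broadcast channel, fading, individual secrecy, joint secrecy, parallel channels, receiver side information.

## I. Introduction

### A. Background

A receiver that already holds another user's message can use it in two ways: to cancel interference, and as a secret key. This paper asks how much such side information is worth when only one of two receivers has it.

Secure broadcasting goes back to Wyner [1] and to Csiszár and Körner [2]. Under *individual* secrecy, each message must be hidden from the eavesdropper separately. Under *joint* secrecy, the pair must be hidden. Chen, Koyluoglu and Sezgin [3] and Mansour, Schaefer and Boche [4] studied individual secrecy without side information. The same authors studied complementary side information, where each receiver knows the other's message [5], [6].

For one-sided side information without an eavesdropper, Kramer and Shamai [7] found the capacity region. Tan, Ong and Asadi [8] introduced the secure version. They found the individual secrecy capacity region of channels that are both deterministic and degraded. On those channels, side information helps at the weaker receiver and not at the stronger one. They left the converse for other channels, and joint secrecy, as open problems. Bounds for a variant with channel state appear in [9].

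On a multicarrier or fading channel there is usually no weaker receiver, because the order of the three listeners changes with frequency or time. Products of differently ordered channels were studied by El Gamal [10], and under secrecy constraints in [11]–[14]. These works involve neither receiver side information nor individual secrecy. Both features couple the subchannels, since a message sent on one subchannel can protect a message sent on another.

### B. Contributions

All results are for weak secrecy with a randomized encoder.

We solve both problems left in [8] for every finite product of degraded subchannels. All six orders may occur together, and the side information may have any rate (Theorem 2). To our knowledge, the individual secrecy region of such products is new even without side information. For full one-sided side information, the theorem also allows subchannels with no order between the legitimate receivers, provided that the eavesdropper is degraded with respect to both.

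We then evaluate the regions for parallel Gaussian channels, and for scalar i.i.d. fading with gains known at all terminals (Theorem 3). For parallel Gaussian channels with positive gains and fixed subchannel powers, we determine when side information helps under individual secrecy (Theorem 4).

The tools are known: superposition and wiretap coding [1], [2], protection of messages by other messages [15], [16], generic linear network codes [17], and Gaussian converses based on estimation error [18], [19]. What is new is a combination of them that meets a converse. That converse includes a bound on $2R_1+R_2$ that cannot be dropped when the side information is partial.

### C. Paper Organization

Section II gives the model. Section III describes the coding scheme and its rate regions. Section IV states the capacity results, and Section V concludes. The longer proofs are in the appendices.

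## II. System Model

Logarithms are to base two, and $[x]^+=\max\{x,0\}$. We write $Y'\preceq Y$ if the channel from the input to $Y'$ is a stochastically degraded version of the channel to $Y$. Alphabets are finite except in the Gaussian results.

The channel is memoryless and consists of $L$ independent subchannels:

$$p(y_1,y_2,z|x)=\prod_{l=1}^L p_l(y_{1l},y_{2l},z_l|x_l).\tag{1}$$

Receiver $k$ observes $Y_k$, and the eavesdropper observes $Z$. Each subchannel is assigned one of the following types. If several apply, any one may be chosen.

| Type | Condition |
|---|---|
| A | $Z\preceq Y_1$ and $Z\preceq Y_2$ |
| B | $Y_1\preceq Y_2$ and $Z\preceq Y_2$ |
| C | $Y_2\preceq Z\preceq Y_1$ |
| D | $Y_2\preceq Y_1\preceq Z$ |
| E | $Y_1\preceq Y_2\preceq Z$ |

Let $\mathcal L_1$ contain the subchannels of types A, C and D, and let $\mathcal L_2$ contain those of types B and E. Subchannels of types D and E are called *exposed*.

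A type A subchannel is *ordered* if also $Y_2\preceq Y_1$. A subchannel is *degraded* if its three outputs form a chain under $\preceq$. Every degraded subchannel is of ordered type A or of one of the types B–E.

The messages $M_1$ and $M_2$ are independent and uniform, with rates $R_1$ and $R_2$. Receiver 1 knows a segment $S$ of $M_2$ of rate $K$, where $0\le K\le R_2$. The model of [8] is $K=R_2$, and $K=0$ means that there is no side information.

*Definition 1:* A code of length $n$ consists of

- an encoder $p(x^n|m_1,m_2)$, whose randomness is private; and
- two decoders, $\hat M_1(Y_1^n,S)$ and $\hat M_2(Y_2^n)$.

A triple $(R_1,R_2,K)$ is achievable under individual secrecy if there is a sequence of codes whose rates converge to it, with $\Pr\{\hat M_k\ne M_k\}\to0$ and $\frac1nI(M_k;Z^n)\to0$ for $k=1,2$. Joint secrecy requires $\frac1nI(M_1,M_2;Z^n)\to0$ instead.

## III. Coding Scheme for Parallel Broadcast Channels With One-Sided Receiver Side Information

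On each subchannel, choose a Markov chain $Q_l\to W_l\to X_l$, independently across $l$. The choice is *admissible* if $Q_l$ is constant for $l\in\mathcal L_1$ and $Q_l=W_l$ on exposed subchannels.

The scheme has three layers. The $Q$ layer is decoded by both receivers and may be revealed to the eavesdropper. The $W$ layer is decoded by both receivers and is wiretap coded. Each of these two layers uses one codebook across all subchannels. The remaining layer on $\mathcal L_k$ is decoded by receiver $k$ alone.

The messages are linear functions of the codeword indices. This lets the same secret symbols protect both messages. One part of $S$ shortens receiver 1's search for the common codewords, and the other part serves as a key.

For $k=1,2$, define

$$\begin{aligned}
t_k&=\sum_{l} I(W_l;Y_{kl}),\qquad c_k=\sum_{l\in\mathcal L_k} I(X_l;Y_{kl}|W_l),\\
d_k&=\sum_{l}\big(I(W_l;Y_{kl}|Q_l)-I(W_l;Z_l|Q_l)\big),\\
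s_k&=\sum_{l\in\mathcal L_k}\big[I(X_l;Y_{kl}|W_l)-I(X_l;Z_l|W_l)\big]^+ .
\end{aligned}\tag{2}$$

Thus $t_k$ and $c_k$ are the common and private rates available to receiver $k$. The numbers $d_k$ and $s_k$ are its advantages over the eavesdropper in those layers, and $d_k$ may be negative.

**Theorem 1.** *Let every subchannel be of one of the types A–E, and fix an admissible choice. A nonnegative triple with $K\le R_2$ is achievable under individual secrecy if*

$$\begin{align}
R_1&\le t_1+c_1,\tag{3a}\\
R_1+R_2&\le\min\{t_1+K,\,t_2\}+c_1+c_2,\tag{3b}\\
[R_1-K]^+&\le d_1+s_1,\tag{3c}\\
R_2&\le d_2+s_2,\tag{3d}\\
\max\{R_1,R_2\}&\le\min\{d_1+K,\,d_2\}+s_1+s_2,\tag{3e}\\
2R_1+R_2-K&\le t_1+d_2+c_1+c_2+s_1.\tag{3f}
\end{align}$$

*It is achievable under joint secrecy if*

$$\begin{align}
R_1&\le d_1+s_1,\tag{4a}\\
R_2&\le d_2+s_2,\tag{4b}\\
R_1+R_2&\le\min\{d_1+K,\,d_2\}+s_1+s_2.\tag{4c}
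\end{align}$$

*Proof:* See Appendix A. ∎

## IV. Capacity Regions

**Theorem 2.** *Let every subchannel be of one of the types A–E. Suppose that $K=R_2$, or that every type A subchannel is ordered. Then $(R_1,R_2,K)$ is achievable under individual secrecy if and only if (3) holds for some admissible choice. It is achievable under joint secrecy if and only if (4) holds for some admissible choice. It suffices to take $|\mathcal Q_l|\le|\mathcal X_l|+5$ and $|\mathcal W_l|\le(|\mathcal X_l|+5)(|\mathcal X_l|+2)$.*

In particular, the theorem applies to every product of degraded subchannels and every $K$.

*Proof:* Achievability is Theorem 1. The converse is in Appendix B. ∎

*Remark 1:* Take one subchannel of type A and $K=R_2$. The individual secrecy capacity region is the union over $p(w,x)$ of

$$\begin{aligned}
R_1&\le I(X;Y_1)-[I(X;Z)-R_2]^+,\\
R_2&\le I(W;Y_2)-I(W;Z),\\
R_1+\max\{R_2,I(X;Z)\}&\le I(W;Y_2)+I(X;Y_1|W).
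\end{aligned}\tag{5}$$

No relation between $Y_1$ and $Y_2$ is needed. For constant $Z$, this is the region of Kramer and Shamai [7].

*Remark 2:* Coding separately on each subchannel is not optimal. Let one noiseless bit be heard only by receiver 2, and another only by receiver 1 and the eavesdropper. Each subchannel alone forces $R_1=0$. Together they achieve $R_1=R_2=K=1$ under individual secrecy.

*Remark 3:* Bound (3f) reflects a conflict between the two uses of side information, and it cannot be dropped. Take three subchannels with binary inputs:

1. $Y_1=Y_2=X$, with $Z$ constant (type A).
2. $Y_2=X$, with $Y_1$ and $Z$ constant (type B).
3. $Y_2=Z=X$, where $Y_1$ erases $X$ with probability $1/2$ (type E).

Use uniform inputs, with $W=X$ on the first and third subchannels and $W$ constant on the second. Then $(R_1,R_2,K)=(\frac32,\frac32,\frac12)$ satisfies (3a)–(3e). However, for every admissible choice, the three subchannels contribute at most $3$, $1$ and $1$ to the sum of the right sides of (3a) and (3f). Hence $3R_1+R_2-K\le5$, which excludes this triple.

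We now turn to Gaussian channels. Each subchannel has outputs

$$Y_k=\sqrt{g_k}\,X+N_k,\qquad Z=\sqrt{g_0}\,X+N_0,$$

with positive gains and real standard Gaussian noises. It is degraded, so we assign it ordered type A or one of the types B–E, with a fixed rule for ties. Put $\psi_k(x)=\frac12\log(1+g_kx)$. We consider two models.

- *Parallel model.* There are $L$ subchannels with fixed gains, and subchannel $l$ has average power at most $P_l>0$. Here $\langle\cdot\rangle$ denotes the sum over $l$.
- *Fading model.* There is one subchannel. Its gain triple is i.i.d. over time, independent of the messages and noises, with $\mathbb E\log(1+g_k)<\infty$. All terminals know the gains causally. The power, averaged over time, messages and gains, is at most $\bar P$. Here $\langle\cdot\rangle$ denotes expectation over the gains.

Let $\langle\cdot\rangle_k$ be the same operation restricted to the types in $\mathcal L_k$. A *policy* assigns powers $P\ge P'\ge P''\ge0$ to each subchannel or gain triple, with $P'=P$ on $\mathcal L_1$ and $P'=P''$ on exposed types. We require $P=P_l$ in the parallel model and $\langle P\rangle\le\bar P$ in the fading model. A policy defines

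$$\begin{aligned}
t_k&=\langle\psi_k(P)-\psi_k(P'')\rangle,\qquad c_k=\langle\psi_k(P'')\rangle_k,\\
d_k&=\langle\psi_k(P')-\psi_k(P'')-\psi_0(P')+\psi_0(P'')\rangle,\\
s_k&=\langle[\psi_k(P'')-\psi_0(P'')]^+\rangle_k .
\end{aligned}\tag{6}$$

**Theorem 3.** *In both Gaussian models, and for all $0\le K\le R_2$, the individual and joint secrecy capacity regions are given by (3) and (4), respectively. The vector $(t_k,c_k,d_k,s_k)_{k=1,2}$ ranges over the closure of the set of values (6).*

*Proof:* See Appendix C. ∎

The next result replaces the weaker-receiver rule of [8] when the order changes between subchannels.

**Theorem 4.** *Consider the parallel Gaussian model under individual secrecy. Some pair $(R_1,R_2)$ is achievable with side information but not without it if and only if $g_{2l}>\max\{g_{1l},g_{0l}\}$ for some $l$.*

*Proof:* Suppose first that such an $l$ exists. Put $C_s=\langle[\psi_1(P)-\psi_0(P)]^+\rangle$. Every policy has $d_1+s_1\le C_s$, so $R_1\le C_s$ when $K=0$.

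Choose $P''=P$ on $\mathcal L_1$. On $\mathcal L_2$, choose $(P',P'')=(P,0)$ if $g_1>g_0$, and $P'=P''=P/2$ otherwise. Then

$$d_1+s_1=C_s<t_1+c_1,\qquad t_1\le t_2,\qquad 0\le d_1<d_2+s_2,$$

where subchannel $l$ makes the last inequality strict. For small $\epsilon>0$, the triple $(C_s+\epsilon,\epsilon,\epsilon)$ therefore satisfies (3).

Now suppose that no such $l$ exists. Assign types so that $\mathcal L_2$ contains only type E. Every policy then has $s_2=0$ and $d_2\le d_1$. An achievable triple satisfies

$$R_2\le d_2,\qquad R_1\le d_2+s_1,\qquad R_1+R_2\le t_2+c_1+c_2$$

for some policy. Reset $P'=P''=P$ on $\mathcal L_2$. This preserves the three right sides and makes $t_2\le t_1$. The three inequalities now imply (3) with $K=0$. ∎

## V. Conclusion

We determined the individual and joint weak secrecy capacity regions with one-sided side information of any rate, for products of degraded subchannels and for scalar Gaussian fading with known gains. For full one-sided side information, the result extends to arbitrary legitimate channels with an eavesdropper degraded with respect to both. Independent auxiliary variables across subchannels suffice, although the code must span the subchannels. We have not treated channels outside the types A–E, partial side information on unordered type A subchannels, or side information at both receivers.

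## Appendix A

This appendix proves Theorem 1.

Let $z_0=\sum_lI(W_l;Z_l|Q_l)$. For $k=1,2$, let $z_k$ be the sum of $I(X_l;Z_l|W_l)$ over the unexposed $l\in\mathcal L_k$. Then $o_k=c_k-s_k-z_k\ge0$ is the contribution of the exposed subchannels to $c_k$.

We have $t_k-d_k-z_0=\sum_lI(Q_l;Y_{kl})$, and $Y_{1l}\preceq Y_{2l}$ wherever $Q_l$ is not constant. Hence

$$0\le s_k\le c_k,\qquad d_k+z_0\le t_k,\qquad d_2-d_1\le t_2-t_1.\tag{7}$$

**Rate splitting.** For a parameter $y\in[-s_2,K]$, put

$$\kappa=[y]^+,\qquad u_1=\min\{s_1,[d_2-d_1-y]^+\},\qquad u_2=[-y]^+,$$

and

$$\begin{aligned}
e_0&=\min\{d_1+\kappa+u_1,\;d_2+u_2\},& e_k&=s_k-u_k,\\
t&=\min\{t_1+\kappa+u_1,\;t_2+u_2\},& r_k&=c_k-u_k.
\end{aligned}\tag{8}$$

Then $\kappa\le K$, $0\le e_k\le r_k$, and $o_0:=t-e_0-z_0\ge0$. If $u_1>0$, then $d_2-y-u_1\ge d_1$, and so $t_2-y-u_1\ge t_1$ by (7). It follows that

$$\begin{aligned}
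e_0-\kappa&=\min\{d_1+s_1,\;d_2-y\},\\
e_0+e_1-\kappa&=\min\{d_1,\;d_2-y\}+s_1,\\
t+r_1-\kappa&=\min\{t_1,\;t_2-y\}+c_1,\\
\kappa+e_2&=y+s_2,\qquad \kappa+r_2=y+c_2.
\end{aligned}\tag{9}$$

For individual secrecy, we need a $y$ such that

$$\begin{gathered}
\kappa\le e_0,\qquad R_2\le e_0+e_2,\qquad R_1\le e_0+e_1+\min\{K-\kappa,e_2\},\\
R_1+\kappa\le t+r_1,\qquad R_1+R_2\le t+r_1+r_2.
\end{gathered}\tag{10}$$

Substitute (9) into (10). The resulting conditions that do not contain $y$ are part of (3). The others, together with $y\in[-s_2,K]$, require $y$ to be at least every row label and at most every column label of the table below. Each entry lists the inequalities which, with (7) and $K\le R_2$, show that its row label is at most its column label.

| | $K$ | $d_2$ | $d_2+s_1+K-R_1$ | $t_2+c_1-R_1$ |
|---|---|---|---|---|
| $-s_2$ | immediate | (3d) | (3e) | (3e) |
| $\max\{R_1,R_2\}-d_1-s_1-s_2$ | (3e) | (3c), (3d) | (3c), (3e) | (3a), (3e) |
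| $R_1+R_2-t_1-c_1-c_2$ | (3b) | (3a), (3d) | (3f) | (3a), (3b) |

So a suitable $y$ exists.

For joint secrecy, we need instead

$$\kappa\le e_0,\quad R_2\le e_0+e_2,\quad R_1+\kappa\le e_0+e_1,\quad R_1+R_2\le e_0+e_1+e_2.\tag{11}$$

By (4) and (9), it suffices that

$$\max\{-s_2,\;R_1+R_2-d_1-s_1-s_2\}\le y\le\min\{K,\;d_2,\;d_2+s_1-R_1\}.$$

The first lower bound is at most each upper bound by (4b) and (4c). The second is at most $K$ by (4c), at most $d_2$ by (4a) and (4b), and at most $d_2+s_1-R_1$ by (4a) and (4c).

For $j=0,1,2$, introduce index segments $U_j$, $J_j$ and $O_j$ of rates $e_j$, $z_j$ and $o_j$. We call $U=(U_0,U_1,U_2)$ *protected*, and define $J$ and $O$ as the corresponding triples. Segments with $j=0$ are *common* and have total rate $t$. Segments with $j=k$ are *private to receiver $k$* and have total rate $r_k$.

Fix a small $\eta>0$. Multiply all segment rates, and also $R_1,R_2,K,\kappa$, by $1-\eta$. Replace the resulting vector by a nearby rational vector that satisfies every homogeneous integer linear equation that it satisfies. This preserves (10) or (11). With $\nu$ a common denominator and $n$ a multiple of $\nu$, each segment is a vector of fixed length over the field of size $2^{n/\nu}$. We continue to name the rates by their unscaled values.

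**Message maps.** Split $M_2=(S_a,S_b,M_2')$ at rates $\kappa$, $K-\kappa$ and $R_2-K$, with $S=(S_a,S_b)$. We use linear maps of the following form:

- $S_a$ is a function of the common symbols.
- $(S_b,M_2')$ is a function of the common symbols and those private to receiver 2.
- $M_1$ is a function of the common symbols, those private to receiver 1, and $S_b$.

For individual secrecy, we require three properties. By (10), each of them holds for some choice of coefficients.

1. *The map to $(M_1,M_2)$ is onto.* Assign distinct common symbols to $S_a$. Fill $M_1$ and $(S_b,M_2')$ with their private symbols first, and then with unused common symbols. This is possible because (10) gives $[R_1-r_1]^++[R_2-\kappa-r_2]^+\le t-\kappa$.
2. *The map from $U$ to $M_2$ is onto for fixed $(J,O)$.* Fill $S_a$ from $U_0$, and the rest of $M_2$ from the unused symbols of $(U_0,U_2)$.
3. *The map from $U$ to $M_1$ is onto for fixed $(J,O)$.* Copy as many symbols of $U_2$ as possible into $S_b$. Fill $M_1$ from these and from $(U_0,U_1)$.

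Each property is therefore implied by the nonvanishing of a minor that is a nonzero polynomial in the coefficients. The product of the three minors has degree bounded independently of $n$. It is nonzero at some point once the field is large, so all three properties can hold together.

For joint secrecy, perform the assignment in item 1 using protected symbols only. This is possible by (11). The map from $U$ to $(M_1,M_2)$ is then onto.

**Codebook generation.** Write $T_j=(U_j,J_j)$. Generate codewords by superposition, with i.i.d. letters from the chosen distributions:

- $Q^n(O_0)$, and given it $W^n(O_0,T_0)$;
- on the unexposed subchannels of $\mathcal L_k$, inputs indexed by $(O_0,T_0,T_k)$;
- on the exposed subchannels of $\mathcal L_k$, where $W=Q$, inputs indexed by $(O_0,O_k)$.

The codebook $\mathcal C$ is public.

**Encoding.** The encoder chooses $(U,J,O)$ uniformly among the preimages of $(M_1,M_2)$ and sends the corresponding inputs. Thus $(U,J,O)$ is uniform.

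**Decoding.** Receiver $k$ looks for the unique $(O_0,T_0,T_k,O_k)$ whose codewords are jointly typical with $Y_k^n$. Receiver 1 considers only candidates consistent with $S_a$. Each receiver then evaluates its message map.

**Analysis of the probability of error.** Put $\kappa_1=\kappa$ and $\kappa_2=0$. The map to $S_a$ has full rank in $U_0$, so it reduces receiver 1's candidates by rate $\kappa$ even when $O_0$ is fixed. The error events are as follows.

| Event | Rate of candidates | Mutual information |
|---|---|---|
| $O_0$ wrong | $t-\kappa_k+r_k$ | $t_k+c_k$ |
| $O_0$ right, $T_0$ wrong | $e_0+z_0-\kappa_k+e_k+z_k$ | $d_k+z_0+s_k+z_k$ |
| $(O_0,T_0)$ right, $T_k$ wrong | $e_k+z_k$ | $s_k+z_k$ |
| $O_0$ right, $O_k$ wrong | $o_k$ | $o_k$ |

The middle two rows use only unexposed subchannels, and the last uses only exposed ones. By (8), each candidate rate is at most the mutual information in its row. After scaling, either the inequality is strict or there is no false candidate. The packing lemma [20] gives vanishing error probability.

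**Analysis of secrecy.** Let $\tilde M$ be $M_1$ or $M_2$ for individual secrecy, and $(M_1,M_2)$ for joint secrecy. Append coordinates of $U$ to $\tilde M$ to obtain a vector $M^*$ that is in bijection with $U$ for each fixed $(J,O)$. Then $M^*$, $J$ and $O$ are independent, and

$$\begin{aligned}
I(\tilde M;Z^n|\mathcal C)&\le I(M^*;Z^n|O,\mathcal C)\\
&=I(U,J;Z^n|O,\mathcal C)-I(J;Z^n|M^*,O,\mathcal C).
\end{aligned}\tag{12}$$

The pair $(O,\mathcal C)$ determines $Q^n$ and all exposed inputs. Averaged over the codebook, $(Q^n,X^n,Z^n)$ is i.i.d. The first term in (12) is therefore at most $nz$, where $z=z_0+z_1+z_2$.

We next show that $J$ can be decoded from $(Z^n,M^*,O,\mathcal C)$. Given $(M^*,O)$, each candidate for $J$ determines all the indices. False candidates fall into two classes.

- Candidates that change $T_0$ have rate at most that of $J$. The relevant mutual information is $z$.
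- Candidates that keep $T_0$, and change $T_k$ exactly for $k\in\mathcal K\subseteq\{1,2\}$, can differ from $J$ only in $(J_k)_{k\in\mathcal K}$. The relevant mutual information is $\sum_{k\in\mathcal K}z_k$.

After scaling, the packing lemma applies to each nonempty class. By Fano's inequality, the second term in (12) is at least $n(1-2\eta)z-o(n)$. Each leakage rate is thus at most $2\eta z+o(1)$.

Some codebook has a sum of error probabilities and leakage rates of at most $4\eta z+o(1)$. Letting $\eta\to0$ slowly completes the proof. ∎

## Appendix B

This appendix proves the converse of Theorem 2.

**Reductions.** On each exposed subchannel, replace $Z$ by the stronger legitimate output. This cannot increase leakage. Type D becomes type C, and type E becomes type B.

Errors and leakages depend only on the marginal channels. We may therefore make each assumed degradation physical, and append the weaker output to the stronger one. Then each assumed relation $Y'\preceq Y$ means that $Y'$ is a function of $Y$. For an unordered type A subchannel, use the joint law $p(z|x)p(y_1|x,z)p(y_2|x,z)$ obtained from its two degradations. Appending outputs in this way does not change (2).

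From here on, $X,Y_k,Z$ denote whole blocks. A subscript A, B or C restricts a block to that type, and a superscript does the same for a sum in (2). Put

$$\begin{gathered}
M=(M_1,M_2),\qquad V=(M_1,S),\qquad \Omega=(Y_{2B},Y_{1C}),\\
Y'=(Y_{1A},Y_{1C}),\qquad Z'=(Z_A,Z_C).
\end{gathered}$$

We write $\lesssim$ for an inequality that holds up to $o(n)$.

**Auxiliary variables.** Within each type, order the positions $p=(l,i)$ arbitrarily. Define

$$\begin{aligned}
\text{type A:}\quad&W_p=(M_2,\Omega,Z_{A,\ne p},Y_{2A,<p},Y_{1A,>p}),\\
\text{type B:}\quad&Q_p=(Z',Y_{1B,<p},Z_{B,>p}),\qquad W_p=(Q_p,V).
\end{aligned}$$

These variables are independent of the outputs at $p$ given $X_p$. Obtain $(Q_l,W_l,X_l)$ by choosing the time $i$ uniformly and including it in the auxiliaries just defined. Take $Q_l$ constant on type A, and both auxiliaries constant on type C.

For any blocks $F,G$ and variables $\Gamma,\Theta$, the chain rule and the Csiszár sum identity [2] give

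$$\begin{aligned}
&I(\Theta;F|\Gamma)+I(X;G|\Theta,\Gamma)\\
&\quad\le\sum_p\big[I(\Theta,G_{>p};F_p|\Gamma,F_{<p})+I(X;G_p|\Gamma,\Theta,F_{<p},G_{>p})\big].
\end{aligned}\tag{13}$$

On type A we have

$$\begin{align}
I(M_2,\Omega;Y_{2A}|Z_A)&\le nd_2^A,\tag{14}\\
I(M_2;Y_{2A}|Z_A,\Omega)+I(X;Y_{1A}|M_2,Z_A,\Omega)&\le n(d_2^A+s_1^A).\tag{15}
\end{align}$$

Indeed, each chain rule term in (14) is at most $I(W_p;Y_{2p}|Z_p)$. For (15), use (13) with $\Gamma=(Z_A,\Omega)$. Its terms are at most $I(W_p;Y_{2p}|Z_p)+I(X_p;Y_{1p}|W_p,Z_p)$.

On type B we have

$$\begin{align}
I(V;Y_{1B}|Z')-I(V;Z_B|Z')&=nd_1^B,\tag{16}\\
I(V;Y_{1B}|Z')&\le nt_1^B,\tag{17}\\
I(V;Y_{1B}|Z')+I(X;Z_B|V,Z')&\le n(t_1^B+c_2-s_2),\tag{18}\\
I(X;Y_{2B}|Z)&\le n(d_2^B+s_2),\tag{19}\\
n\gamma:=I(X;Y_{2B}|V,Z)&\le ns_2.\tag{20}
\end{align}$$

Here (16) follows from the sum identity, (17) from the chain rule, and (18) from (13). For (19), note that $Q_p$ is a function of $(Z',Z_{B,\ne p},Y_{2B,<p})$. Each chain rule term is therefore at most $I(X_p;Y_{2p}|Z_p,Q_p)$. The same argument with $W_p$ gives (20).

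Finally, let $\zeta=\sum_{l\in\mathcal L_1}I(X_l;Z_l)$, so that

$$\zeta+d_k^A+s_1=t_k^A+c_1,\qquad k=1,2.$$

Memorylessness gives

$$\begin{aligned}
I(X;Z')&\le n\zeta,& I(X;Y'|Z',Y_{1B})&\le n(d_1^A+s_1),\\
I(X;Y_{2B}|Z')&\le n(t_2^B+c_2),& I(X;Y_{1C}|Z,Y_{2B})&\le ns_1^C.
\end{aligned}\tag{21}$$

**Bounds starting from receiver 2.** The block $Y_k$ is a function of $(Y_{kA},\Omega)$. By Fano's inequality, $H(M|Z_A,\Omega)$ is at most the left side of (15) plus $o(n)$. Hence

$$\begin{aligned}
\Lambda:=H(M|Z,Y_{2B})&=I(M;Y_{1C}|Z,Y_{2B})+H(M|Z_A,\Omega)\\
&\lesssim n(d_2^A+s_1).
\end{aligned}$$

Also $I(V;Y_{2B}|Z)=I(X;Y_{2B}|Z)-n\gamma$. With (19) and (21), we obtain

$$\begin{align}
H(M)&\le I(X;Z',Y_{2B})+\Lambda\lesssim n(t_2+c_1+c_2),\tag{22}\\
H(M|Z)&\le I(X;Y_{2B}|Z)+\Lambda\lesssim n(d_2+s_1+s_2),\tag{23}\\
H(V|Z)&\le I(V;Y_{2B}|Z)+\Lambda\lesssim n(d_2+s_1+s_2-\gamma).\tag{24}
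\end{align}$$

Since $Y_{2C}$ is a function of $Z$, Fano's inequality, (14) and (19) give

$$H(M_2|Z)\lesssim I(X;Y_{2B}|Z)+I(M_2,\Omega;Y_{2A}|Z_A)\le n(d_2+s_2).\tag{25}$$

**Bounds starting from receiver 1.** Let

$$a=I(V;Y'|Z',Y_{1B}),\qquad b=I(M_2;Y'|V,Z',Y_{2B}).$$

By the chain rule and (21),

$$a+b\le I(M,Y_{2B};Y'|Z',Y_{1B})\le n(d_1^A+s_1).$$

We have $I(V;Y_1)=I(V;Z')+I(V;Y_{1B}|Z')+a$. Fano's inequality gives $H(V|Y_1)\lesssim nK$. Using (17) and (16), respectively,

$$\begin{align}
nR_1&\lesssim I(V;Y_1)\le n(t_1+c_1),\tag{26}\\
H(V|Z)&=H(V|Y_1)+nd_1^B+a\lesssim n(K+d_1+s_1).\tag{27}
\end{align}$$

For the next two bounds, assume that every type A subchannel is ordered. Then $Y_2$ is a function of $(Y',Y_{2B})$, so

$$H(M_2|V,Z)\lesssim I(M_2;Y_{2B}|V,Z)+b\le n\gamma+b.$$

Adding this to the equality in (27) gives

$$H(M|Z)\lesssim n(K+d_1+s_1+\gamma).\tag{28}$$

Moreover, by (18) and (21),

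$$\begin{aligned}
n(R_1+R_2-K)&\lesssim I(V;Y_1)+I(M_2;Z|V)+H(M_2|V,Z)\\
&\lesssim I(M;Z')+I(V;Y_{1B}|Z')+I(X;Z_B|V,Z')+a+b+n\gamma\\
&\le n(t_1+c_1+c_2-s_2+\gamma).
\end{aligned}\tag{29}$$

**Individual secrecy.** The secrecy constraints give

$$H(V|Z)\gtrsim n\max\{R_1,K\},\quad H(M_2|Z)\gtrsim nR_2,\quad H(M|Z)\gtrsim n\max\{R_1,R_2\}.$$

Up to $o(1)$, and using $\gamma\le s_2$:

- (3a) follows from (26).
- (3b) follows from (22) and (29).
- (3c) follows from (27).
- (3d) follows from (25).
- (3e) follows from (23) and (28).
- (3f) follows by adding (24) and (29), in which $\gamma$ cancels.

If $K=R_2$, then (28) and (29) are not needed. The branch of (3b) containing $K$ follows from (3a). The branch of (3e) containing $K$ follows from (3c). Bound (3f) follows from (3a), (3e) and $s_2\le c_2$.

**Joint secrecy.** Now $H(V|Z)\gtrsim n(R_1+K)$ and $H(M|Z)\gtrsim n(R_1+R_2)$. So (4a) follows from (27), (4b) from (25), and (4c) from (23) and (28). If $K=R_2$, the branch of (4c) containing $K$ follows from (4a).

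**Restoring the channel.** On a former type D subchannel, the auxiliaries are constant and the secrecy terms are zero. On a former type E subchannel, the contributions to $d_2$ and $s_2$ are zero, and the contribution to $d_1$ is nonpositive. Setting $Q_l=W_l$ there and restoring $Z_l$ therefore decreases no quantity in (2). The choice is now admissible for the original channel.

The quantities (2) depend only on each $p(x_l)$ and on the entropies of the three outputs given $Q_l$ and given $W_l$. Apply the support lemma [20] first to $Q_l$, and then to $W_l$ for each value of $Q_l$. On exposed subchannels, apply it once to $Q_l=W_l$. This gives the stated cardinalities. Compactness then removes the $o(1)$ terms. ∎

## Appendix C

This appendix proves Theorem 3.

**Achievability.** With independent standard Gaussian variables $\xi_0,\xi_1,\xi_2$, put

$$Q=\sqrt{P-P'}\,\xi_0,\qquad W=Q+\sqrt{P'-P''}\,\xi_1,\qquad X=W+\sqrt{P''}\,\xi_2.$$

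This choice turns (2) into (6). In the fading model, the codebooks of Appendix A store standard Gaussian letters. The current gains determine the three coefficients and which private codebook supplies $\xi_2$. Including the gains in every output gives a memoryless channel from the stored letters. Appendix A then applies, with typicality defined by information densities.

For a vector in the closure, take policies along which (6) and $z_0,z_1,z_2$ converge. These quantities are uniformly bounded, because $\log(1+gP)\le\log(1+g)+\log(1+P)$. Choose the segment rates for the limiting values.

After scaling by $1-\eta$, every nontrivial packing condition is strict. The conditions therefore hold for a nearby policy, even with its powers slightly reduced. The bound on (12) changes by an arbitrarily small rate. The random codebook meets the power constraints with probability tending to one, so a good codebook exists.

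**Converse.** The inequalities of Appendix B involve only mutual informations and entropies of messages. They therefore hold for Gaussian channels, without the final cardinality step.

In the fading model, condition throughout on the whole gain sequence, and classify each time by its gains. Include that sequence, along with the time index, in the nonconstant auxiliaries. This gives a chain $Q\to W\to X$ for each value of the current gains, and the sums in (2) become expectations.

It remains to replace each chain by a Gaussian one. Fix a subchannel or gain triple. Let $P=P_l$ in the parallel model, and let $P$ be the conditional second moment of $X$ in the fading model.

For $\Gamma$ equal to $Q$, $W$ or a constant, let $m_\Gamma(g)$ be the minimum mean square error in estimating $X$ from $(\sqrt gX+N,\Gamma)$, with $N$ independent standard Gaussian noise. We use two published identities [21], [18]:

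$$\begin{aligned}
\Phi_\Gamma(a,b)&:=I(X;\sqrt bX+N|\Gamma)-I(X;\sqrt aX+N|\Gamma)=\frac{\log e}{2}\int_a^b m_\Gamma(g)\,dg,\\
m_\Gamma'(g)&=-\mathbb E\big[\operatorname{Var}(X|\sqrt gX+N,\Gamma)^2\big]\qquad(g>0).
\end{aligned}$$

We omit the subscript when $\Gamma$ is constant. A Gaussian input of variance $v$ has error $\mu_v(g)=v/(1+gv)$. Conditioning and linear estimation give $m_W\le m_Q\le m\le\mu_P$.

By Jensen's inequality, $m_\Gamma'\le-m_\Gamma^2$. Thus $1/m_\Gamma(g)-g$ is nondecreasing, unless $m_\Gamma$ vanishes identically. This gives the single-crossing property of [18]:

$$m_\Gamma(g^*)=\mu_v(g^*)\ \Longrightarrow\ m_\Gamma\ge\mu_v\text{ on }(0,g^*]\ \text{ and }\ m_\Gamma\le\mu_v\text{ on }[g^*,\infty).\tag{30}$$

We now choose $P'$ and $P''$ so that replacing $(m,m_Q,m_W)$ by $(\mu_P,\mu_{P'},\mu_{P''})$ decreases no right side of (3) or (4). Below, $t_k,c_k,d_k,s_k$ denote the contributions of the fixed subchannel.

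*Type A.* Here $g_0\le g_2\le g_1$. Each right side receives a sum of terms from the list

$$\begin{aligned}
t_1+c_1&=\Phi(0,g_1),& t_2+c_1&=\Phi(0,g_2)+\Phi_W(g_2,g_1),\\
d_1+s_1&=\Phi(g_0,g_1),& d_2+s_1&=\Phi(g_0,g_2)+\Phi_W(g_2,g_1),\\
d_2&=\Phi(g_0,g_2)-\Phi_W(g_0,g_2).
\end{aligned}$$

Take $P'=P$, and choose $P''\le P$ with $\mu_{P''}(g_2)=m_W(g_2)$. By (30), no term in the list decreases.

*Type B.* Here $g_0,g_1\le g_2$, and the list is

$$\begin{aligned}
t_1&=\Phi(0,g_1)-\Phi_W(0,g_1),\\
t_1+c_2&=\Phi(0,g_1)+\Phi_W(g_1,g_2),\\
t_2+c_2&=\Phi(0,g_2),\\
d_1&=\Phi_Q(g_0,g_1)-\Phi_W(g_0,g_1),\\
d_1+s_2&=\Phi_Q(g_0,g_1)+\Phi_W(g_1,g_2),\\
d_2+s_2&=\Phi_Q(g_0,g_2),\\
t_1+c_2+d_2&=\Phi(0,g_1)+\Phi_Q(g_0,g_2)-\Phi_W(g_0,g_1).
\end{aligned}$$

If $g_0\le g_1$, take $P'=P$ and choose $P''$ with $\mu_{P''}(g_1)=m_W(g_1)$. By (30) and $m_Q\le\mu_P$, no term decreases.

If $g_1<g_0$, choose $P'$ and $P''$ to preserve the integrals of $m_Q$ and $m_W$ over $[g_1,g_0]$. The order $m_W\le m_Q\le\mu_P$ gives $P''\le P'\le P$. Each error curve meets its Gaussian replacement somewhere in $[g_1,g_0]$. By (30), the replacement does not increase $\Phi_W(0,g_1)$, and does not decrease $\Phi_Q(g_0,g_2)$ or $\Phi_W(g_0,g_2)$. Again no term in the list decreases.

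*Types C and D.* The auxiliaries are constant. Take $P''=P'=P$ and use $m\le\mu_P$.

*Type E.* Only the first three terms of the type B list occur. Take $P'=P''$ with $\mu_{P''}(g_1)=m_W(g_1)$.

These choices are measurable functions of the gains and form a policy. Thus, for each $n$, some policy satisfies (3) or (4) up to $o(1)$. The vectors (6) are bounded, and the limit of a convergent subsequence satisfies the inequalities exactly. ∎
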